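\documentclass{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\ncut}{NCut}
\DeclareMathOperator{\ncutlim}{NCutLim}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Why graph clustering on the nearest neighbor graph\\ nearly attains the Bayes error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalized cut has different large sample limits on different neighborhood graphs. We ask whether any of these graphs leads to the correct clusters. The data come from a mixture in $\R^d$ whose components belong to a nonparametric class of shapes and have arbitrary locations and scales. We prove that on the $k$-nearest neighbor graph, for every $k$ between $C\log n$ and $n/C$, the optimal normalized cut ($d\ge2$) and ordinary spectral clustering ($d\ge3$) misclassify a fraction of the points of order at most $\eps+k/n$, where $\eps$ is the Bayes error. This holds up to a constant for polynomial tails and up to a power of $\log(1/(\eps+k/n))$ for Gaussian tails, uniformly over all locations and scales. The optimal cut value and the $K$-th eigenvalue, for $K$ components, measure the Bayes error. The guarantee fails on the $r$-neighborhood graph and on the Gaussian graph, and it fails for spectral clustering in the plane.
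\end{abstract}

\section{Introduction}

A graph clustering method first replaces the data by a neighborhood graph. It then partitions this graph, usually by minimizing the normalized cut ($\ncut$) or by solving its spectral relaxation. \citet{MLH} discovered that the first stage leaves a trace even when the sample is infinite. For a density $p$ on $\R^d$, the cut along a hyperplane $S$ converges to a multiple of $\int_Sp^2$ on the $r$-neighborhood graph and on the Gaussian graph, but to a multiple of $\int_Sp^{1-1/d}$ on the $k$-nearest neighbor (kNN) graph. They exhibited Gaussian mixtures on which the graphs produce different clusters, and asked how the different limits affect clustering results. For a user, the question is whether one of these graphs gives the right answer.

Much is now known about convergence. Optimal cuts converge to minimizers of the limit problems \citep{GSBLB,MP,GT}, and there are rates for cuts and for eigenvectors \citep{GMT,CG}. These theorems concern a fixed density that is bounded above and below, and they do not compare the limit with a ground truth. Such a comparison has been made for clusters separated by a gap \citep{MHL,AC} and for mixture models. \citet{SWY} and \citet{GHH} show that kernel Laplacians recover the components of a nonparametric mixture if the coupling between components is small compared with the cost of dividing any one of them. The Bayes error does not control this ratio when the components have different scales, and a global bandwidth can then fail \citep{NG}. \citet{LZZ} obtain the optimal error exponent, even in high dimension, for spherical Gaussians with a common variance, using the singular vectors of the data matrix instead of a graph. For data with several scales, \citet{LPZZ} prove exact recovery by a multi-kernel method under a separation condition. The usual practical advice for such data is to use nearest neighbors or local bandwidths \citep{ZP,Lux}. We know of no earlier theorem that compares the resulting error with the smallest possible one.

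In this paper we prove such a theorem. The benchmark is the Bayes error $\eps$, the error of a classifier that knows all component densities. We fix a bound on the distortion of the individual components and a lower bound on their weights. We assume nothing about their positions or sizes. In particular, one component may lie inside another, and the mixture may be unimodal. We show that the standard algorithms on the kNN graph have error of order $\eps+k/n$, up to a logarithmic factor that is absent for polynomial tails. The bound holds for finite samples, and neither the constant nor the required sample size depends on the scales. The reason is the exponent $1-1/d$ found by \citet{MLH}, which is also the exponent of the isoperimetric inequality in $\R^d$.

We then show that this property is special. Graphs with a global length scale do not have it. Among the limit functionals of graphs whose radius is a power of the density, only the kNN functional can have it. The dimension matters as well: in the plane, $\ncut$ has the property and its spectral relaxation does not.

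Section~\ref{sec:def} contains the definitions and Section~\ref{sec:main} the main results. The negative results are in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:out}. The proofs are collected in Section~\ref{sec:proofs}.

\section{Definitions and assumptions}\label{sec:def}

Let $(x_1,Z_1),\dots,(x_n,Z_n)$ be independent, where $Z_i=j$ with probability $w_j$ for $j=1,\dots,K$, and $x_i$ has density $p_j$ given $Z_i=j$. Write $p=\sum_jw_jp_j$, let $\mu$ be the corresponding measure, and let $\mu_n$ be the empirical measure on $V=\{x_1,\dots,x_n\}$. The true clusters are $V_j=\{x_i:Z_i=j\}$. The error of a partition $\A=(A_1,\dots,A_K)$ of $V$ and the Bayes error are
\[
\err(\A)=\min_\pi\sum_j\mu_n(V_j\setminus A_{\pi(j)}),\qquad
\eps=\int\big(p-\max_jw_jp_j\big)\,dx ,
\]
where $\pi$ runs over all permutations. No method can do much better than $\eps$: if $\A$ is computed from the unlabeled points, then
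\begin{equation}\label{eq:bayes}
\Pr\big(\err(\A)\le\eps/2\big)\le K!\,e^{-n\eps/8}.
\end{equation}
Indeed, the labels are independent given the points. So for each $\pi$ the number of mistakes stochastically dominates that of the Bayes classifier, which is binomial with parameters $n$ and $\eps$, and Chernoff's bound applies.

Let $N(x)$ be the set of the $k$ nearest neighbors of $x$ in $V\setminus\{x\}$, and let $\rho(x)$ be the distance to the farthest of them. Ties have probability zero. The \emph{kNN graph} joins $x$ and $y$ if $y\in N(x)$ or $x\in N(y)$. For symmetric edge weights $W_{xy}$, equal to zero on non-edges, put $\deg(x)=\sum_yW_{xy}$ and
\[
\cut(A)=\sum_{x\in A,\,y\notin A}W_{xy},\qquad \vol(A)=\sum_{x\in A}\deg(x),\qquad
\ncut(\A)=\sum_{l=1}^K\frac{\cut(A_l)}{\vol(A_l)} .
\]
We set $\ncut(\A)=\infty$ if some part has volume zero. The minimum over $\A$ is denoted by $\ncut^*$.

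All distortions are measured by one constant $L\ge2$. Let $0=\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of
\[
\sum_yW_{xy}\big(v(x)-v(y)\big)=\lambda\deg(x)v(x),
\]
with eigenvectors $v_1,v_2,\dots$ orthonormal for the probability measure $\deg(x)/\vol(V)$. \emph{Spectral clustering} maps the points to $\R^K$ by $\Phi=(v_1,\dots,v_K)$, finds $K$ centers whose $K$-means cost is at most $L$ times the optimum, and assigns each point to its nearest center. For $L\ge10$ such centers can be found in polynomial time \citep{Kan}.

Let $\beta\in[0,1]$. We call a density $f$ on $\R^d$ \emph{$(L,\beta)$-regular} if there are a scale $s>0$, a bijection $F:\R^d\to\R^d$ and a $C^1$ function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ such that, for all $x,y$ and $r$,
\begin{gather}
L^{-1}|x-y|\le s\,|F(x)-F(y)|\le L|x-y|,\notag\\
L^{-1}\le(1+r)\psi'(r)\le L(1+\psi(r))^\beta,\label{eq:psi}\\
L^{-1}\le f(x)\,s^d(1+|F(x)|)^d\,e^{\psi(|F(x)|)}\le L.\notag
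\end{gather}
The class is invariant under translations, rotations and dilations. Student densities are regular with $\beta=0$ and $\psi(r)=\nu\log(1+r)$. Gaussian densities are regular with $\beta=1$ and $(1+r)\psi'(r)=\max\{1,r(1+r)-d\}$. In both cases $L$ depends only on $d$, on the condition number of the scatter matrix, and on the degrees of freedom $\nu$ where applicable. At the price of a larger $L$, a regular density may be bent by a bi-Lipschitz map or multiplied by a measurable function bounded above and below. Thus components need not be convex, unimodal or continuous.

Unless stated otherwise, we work under the following {\bf general assumptions:}
{\em
\begin{itemize}
\item We have $d\ge2$ and $K\ge2$, and each $p_j$ is $(L,\beta)$-regular, with its own $s_j$, $F_j$ and $\psi_j$.
\item The mixture weights satisfy $w_j\ge1/L$. In particular $K\le L$.
\item The graph is the kNN graph. Its edge weights lie in $[1/L,L]$ and depend only on the unlabeled points.
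\end{itemize}}
\noindent The last item covers the unweighted symmetric kNN graph and the symmetrization of the directed one. We use the abbreviations
\[
\kappa=\frac kn,\qquad \theta=\eps+\kappa,\qquad
\omega(t)=\big(1+\log_+(1/t)\big)^\beta,\qquad \varphi(t)=t\,\omega(t)^{d+1}.
\]
For polynomial tails, that is for $\beta=0$, we have $\omega\equiv1$.

\section{Main results: The error of $\ncut$ and of spectral clustering}\label{sec:main}

In the following three theorems, $C$ is a constant that depends only on $d$ and $L$, and $k$ is any integer with $C\log n\le k\le n/C$. The conclusions hold with probability at least $1-n^{-2}$.

\begin{theorem}[$\ncut$ on the kNN graph]\label{thm:ncut}
Let $d\ge2$. Every partition $\A$ with $\ncut(\A)\le L\ncut^*$ satisfies
\[
\err(\A)\le C\,\theta\,\omega(\theta)^{2d+16}.
\]
\end{theorem}

\begin{theorem}[Spectral clustering on the kNN graph]\label{thm:spec}
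Let $d\ge3$. Every output $\A$ of spectral clustering satisfies
\[
\err(\A)\le C\,\theta\,\omega(\theta)^{2d+16}.
\]
\end{theorem}

\begin{theorem}[The optimal values measure the Bayes error]\label{thm:val}
We have $\lambda_{K+1}\ge\kappa^{2/d}/C$. If $C\varphi(\kappa)\le\eps\le1/C$, then the ratios
\[
\frac{\ncut^*}{\kappa^{1/d}\,\eps^{1-1/d}}\quad(d\ge2)
\qquad\text{and}\qquad
\frac{\lambda_K}{\kappa^{2/d}\,\eps^{1-2/d}}\quad(d\ge3)
\]
lie between $C^{-1}\omega(\eps)^{-d-1}$ and $C\,\omega(\eps)^{d+1}$.
\end{theorem}

For polynomial tails the first two theorems read $\err\le C(\eps+k/n)$. By \eqref{eq:bayes}, this is optimal up to the constant whenever $k/n\le\eps$. For Gaussian tails the error in the same range is $\eps^{1-o(1)}$ as $\eps\to0$. So the algorithms attain the error exponent of the Bayes classifier without knowing any of the shapes. No tuning is needed, since $k=\lceil C\log n\rceil$ serves for all mixtures in the class. Theorem~\ref{thm:ncut} also applies to minimizers of the Cheeger cut $\max_l\cut(A_l)/\vol(A_l)$, which is within a factor $K$ of $\ncut$.

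Theorem~\ref{thm:val} gives the two criteria a statistical meaning. After normalization they are powers of the Bayes error. Moreover, when $\theta$ is small, the number of components appears as a gap in the spectrum (see also Corollary~\ref{cor:upper}).

These results cannot be explained by valleys of the density alone. Consider
\begin{equation}\label{eq:nested}
\tfrac12N(0,s^2I)+\tfrac12N(0,I),\qquad 0<s<1/2 .
\end{equation}
Every superlevel set of this density is a ball, so there is one mode and one density cluster. Classifying by the sphere of radius $s\sqrt{4d\log(1/s)}$ shows that $\eps\le Cs^d\log^{d/2}(1/s)$. For small $s$ the kNN graph therefore separates the two components almost perfectly. What matters to this graph is the probability mass in a separating shell, and not the height of the density there.

\section{Examples where the guarantee fails}\label{sec:ex}

The $r$-neighborhood graphs and the complete Gaussian graph of \citet{MLH} all have weights proportional to
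\begin{equation}\label{eq:global}
W_{xy}=\mathbf 1\{|x-y|\le r_n\}\exp\big(-|x-y|^2/(2\sigma_n^2)\big),\qquad x\ne y,
\end{equation}
with $r_n,\sigma_n\in(0,\infty]$. We also consider a family of limit functionals, defined on partitions of $\R^d$ into sets of positive measure and locally finite perimeter:
\[
\ncutlim_\alpha(\A)=\sum_l\frac{\int_{\partial A_l}p^{\,2-\alpha(d+1)}}{\int_{A_l}p^{\,2-\alpha d}},\qquad 0\le\alpha<\frac2{d+1}.
\]
Here $\partial A_l$ is the reduced boundary. Formally, this functional belongs to the graph whose radius at $x$ is proportional to $p(x)^{-\alpha}$. The cases $\alpha=0$ and $\alpha=1/d$ are the limits for the $r$-graph and the kNN graph. The error of a partition of $\R^d$ is its misclassification probability under the best matching.

\begin{theorem}[Other graphs]\label{thm:other}
Let $d\ge2$ and $0<\eta<1$. Each of the following statements holds for some mixture of three spherical Gaussians with equal weights and $\eps\le\eta$.
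\begin{itemize}
\item[(i)] Consider the graph \eqref{eq:global} for any deterministic sequences such that $h_n=\min\{r_n,\sigma_n\}\to0$ and $nh_n^d/\log n\to\infty$. For all large $n$, with probability at least $1-\eta$, every partition with $\err(\A)\le1/12$ has $\ncut(\A)>\ncut^*/\eta$.
\item[(ii)] For a prescribed $\alpha\ne1/d$, every partition of $\R^d$ with error at most $1/12$ has $\ncutlim_\alpha(\A)>\inf\ncutlim_\alpha/\eta$.
\end{itemize}
\end{theorem}

The mixtures consist of two components of one scale and a distant third component of another scale, in the spirit of \citet{NG}. It is cheaper to halve the third component than to separate the first two.

The restrictions on the dimension are also necessary. For $d=1$ the kNN limit of the cut does not depend on the density \citep{MLH}, so the best two-way limit cut lies at the median whatever the components are. The next result shows that Theorem~\ref{thm:spec} is false for $d=2$.

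\begin{theorem}[Spectral clustering in the plane]\label{thm:plane}
Let $d=2$. There is $\gamma>0$, depending only on $L$, such that the following holds for the mixture \eqref{eq:nested} with any sufficiently small $s$. If $k/\log n\to\infty$ and $k/n\to0$, then spectral clustering on the kNN graph satisfies almost surely
\[
\liminf_{n\to\infty}\err(\A)\ge\eps^{1-\gamma}.
\]
\end{theorem}

On the same graphs, the optimal normalized cut has asymptotic error at most $C\eps\log^{20}(1/\eps)$. In the plane the spectral relaxation therefore costs a power of the Bayes error.

\section{Outlook}\label{sec:out}

For mixtures with unknown scales, the dependence of clustering on the graph can be settled in favor of nearest neighbors. Some condition on the shapes is unavoidable in a result of this kind. Two uniform halves of a cube have Bayes error zero and cannot be identified from unlabeled data.

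Several questions remain. We have not optimized the power of the logarithm, and we do not know whether Gaussian components need a logarithm at all. The dependence of the constants on $d$ and $L$ has not been tracked, so our results concern fixed dimension and components of bounded elongation. Finally, the proof uses that every vertex keeps all of its $k$ outgoing edges. It does not cover the mutual kNN graph.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:ideas} explains the argument. Section~\ref{sec:knn} proves the main theorems, using three geometric lemmas whose proofs are postponed to Section~\ref{sec:geo}. The examples are treated in Section~\ref{sec:exproofs}.

The letters $c$ and $C$ denote positive constants that depend only on $d$ and $L$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. We always assume that $\kappa$ is smaller than a suitable constant. Norms of functions on $V$ refer to $\mu_n$.

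\subsection{Basic ideas}\label{sec:ideas}

{\em First step: One energy for both algorithms.} For $u:V\to\R$ and $q\in\{1,3/2,2\}$ let
\[
\En_q(u)=\frac1{nk\,\kappa^{q/d}}\sum_{x\in V}\sum_{y\in N(x)}|u(x)-u(y)|^q,
\qquad a=a(q)=\frac1q-\frac1d .
\]
We write $\En_q(u;Q)$ if the sum is restricted to $x,y\in Q$. By Jensen's inequality, $\En_q(u)^{1/q}$ is nondecreasing in $q$. Each vertex has at least $k$ neighbors and at most $(\tau_d+1)k$, where $\tau_d$ is the kissing number \citep[Corollary 3.2.3]{MTTV}. Hence
\begin{equation}\label{eq:dict}
\frac{\cut(A)}{\vol(A)}\asymp\kappa^{1/d}\frac{\En_1(\mathbf 1_A)}{\mu_n(A)},\qquad
\frac{\frac12\sum_{x,y}W_{xy}(u(x)-u(y))^2}{\sum_x\deg(x)u(x)^2}\asymp\kappa^{2/d}\frac{\En_2(u)}{\|u\|_2^2}.
\end{equation}
Informally, $\En_q(u)$ behaves like $\int|\nabla u|^qp^{1-q/d}$, the energy of the conformal metric $p^{2/d}|dx|^2$. For this view of nearest neighbor graphs see \citet{MTTV} and \citet{BS}. Changing $u$ by one across a cube of mass $t$ costs about $t^{1-q/d}$, whatever the side length of the cube.

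{\em Second step: Splitting a component is expensive.} We prove a Sobolev inequality on the graph. It says that separating mass $t$ from the rest of its component costs at least about $t^{1-q/d}$. The passage from local Poincar\'e inequalities to a Sobolev inequality by chaining is classical \citep{HK}. Two difficulties are specific to our setting. A dense component removes edges from a sparser one around it, so the chains have to avoid the centers of the other components. Also, in the tails the density is far from constant on a kNN ball, and a separate combinatorial argument is needed.

{\em Third step: Separating the components is cheap.} A cube on which two components are both significant has mass at most $C\eps$. It follows that smoothed indicators of the Bayes regions have energy about $\theta^{1-q/d}$. Related test functions, also built from likelihood ratios, are used by \citet{GHH}.

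{\em Fourth step: Comparison.} If an optimal solution has error $t$, the last two steps give $t^{1-q/d}\lesssim\theta^{1-q/d}$. For $q<d$ this means $t\lesssim\theta$.

\subsection{Proofs for the $k$-nearest neighbor graph}\label{sec:knn}

\subsubsection{Local scales and the sampling event}

Let $\bar x_j=F_j^{-1}(0)$, and define the following functions on $\R^d$:
\[
R_j=s_j(1+|F_j|),\quad \Psi_j=\psi_j(|F_j|),\quad \bar p_j=R_j^{-d}e^{-\Psi_j},\quad
R=\min_jR_j,\quad \bar p=\max_j\bar p_j .
\]
The functions $R_j$ and $R$ are $L$-Lipschitz, $R_j(x)\asymp s_j+|x-\bar x_j|$, and $|x-\bar x_j|\le LR_j(x)$. Moreover $w_jp_j\asymp\bar p_j$ and $p\asymp\bar p$. Integrating \eqref{eq:psi} gives $1+\psi_j(r)\le(1+r)^L$. Put
\[
U_j=\Psi_j+d\log(R_j/R)\ge0,\qquad U=\min_jU_j ,
\]
so that $\bar p_j=R^{-d}e^{-U_j}$ and $\bar p=R^{-d}e^{-U}$. Finally, define the \emph{local masses}
\[
M_j=e^{-U_j}(1+U_j)^{-\beta d},\qquad M=\max_jM_j=e^{-U}(1+U)^{-\beta d}.
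\]

\begin{lemma}[Local regularity and overlap]\label{lem:local}
There is $c_0>0$ with the following property. Let $x\in\R^d$, $\Lambda\ge0$ and $h=c_0R(x)(1+\Lambda)^{-\beta}$. On the ball $B(x,h)$ we have $R(x)/2\le R\le2R(x)$, and every function $\min\{U_j,\Lambda+5\}$ is $1/h$-Lipschitz. Furthermore, $\min\{M_i(x),M_j(x)\}\le C\eps$ for $i\ne j$.
\end{lemma}

\begin{lemma}[Points of small local mass]\label{lem:tail}
For all $j$ and $t>0$ we have $\int_{\{M_j\le t\}}p_j\le C\varphi(t)$.
\end{lemma}

We call the integral of $|dx|/R(x)$ along a path its $R$-length.

\begin{lemma}[Descending paths]\label{lem:path}
For each $j$ there is a point $o_j$ with $U_j(o_j)\le C$ such that every $x\in\R^d$ can be joined to $o_j$ by a path $y(\tau)$, parametrized by $R$-length, with
\[
U_j(y(\tau))\le U_j(x)+C-c\tau .
\]
\end{lemma}

Let $\ell=c_0R(1+U)^{-\beta}$ and $B_x=B(x,\ell(x))$. Balls are closed, and cubes are half-open and parallel to the axes. Let $Q_x$ be the cube with center $x$ and side $\ell(x)/(4\sqrt d)$. Lemma~\ref{lem:local} with $\Lambda=U(x)$ shows that on $B_x$
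\begin{equation}\label{eq:harnack}
|U-U(x)|\le1,\qquad \ell\asymp\ell(x),\qquad p\asymp\bar p(x)=c_0^d\,M(x)\,\ell(x)^{-d}.
\end{equation}
In particular $\mu(Q_x)\asymp M(x)$. Fix a constant $H\ge2$ such that $\sup p\le H\inf p$ on every $B_x$. We call a cube $Q$ of side $h$ \emph{flat} if $\mu(Q)\ge\kappa$ and $\sup p\le H\inf p$ on the concentric ball of radius $3\sqrt d\,h$. Every cube inside $Q_x$ of mass at least $\kappa$ is flat.

Let $P$ be the law of $(x_1,Z_1)$ and $P_n$ its empirical version. Consider the class of events of the following forms: $x$ lies in a given ball or axis-parallel box; $x$ lies in a given ball and $\bar p(x)\le b$; or $Z=j$ and $M_j(x)\le t$. Nested families have VC dimension at most one, so this class has VC dimension at most $C$. The relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{BBL} state that, with probability at least $1-n^{-3}$, all events $B$ in such a class satisfy
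\[
|P(B)-P_n(B)|\le C\sqrt{\max\{P(B),P_n(B)\}\,\log n/n}.
\]
Thus for any $\delta>0$ and $k\ge C\delta^{-1}\log n$,
\begin{equation}\label{eq:vc}
\tfrac12P(B)-\delta\kappa\le P_n(B)\le2P(B)+\delta\kappa .
\end{equation}
From now on we assume \eqref{eq:vc}. We shall use that $P(B)\ge c\kappa$ implies $P_n(B)\asymp P(B)$. This is needed for finitely many constants $c$, none of which depends on $\delta$, and we fix $\delta\le1/4$ accordingly. In particular $\mu_n(V_j)\ge c$ and $\mu_n(Q_{o_j})\ge c$. By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:light}
\mu_n\{M\le t\}\le\sum_j\mu_n\{x\in V_j:M_j(x)\le t\}\le C\varphi(t)\qquad(t\ge\kappa).
\end{equation}

Write $u_Q$ for the average of $u$ over the sample points in $Q$. Set $u^{(j)}=u_{Q_{o_j}}$, and let $\Pi u$ be the function equal to $u^{(j)}$ on $V_j$. The map $\Pi$ is linear, has rank at most $K$, and satisfies
\begin{equation}\label{eq:Pi}
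\|\Pi u\|_\infty\le C\|u\|_1 .
\end{equation}

\subsubsection{The cost of splitting a component}

\begin{proposition}[Sobolev inequality]\label{pro:sob}
Let $q<d$. For all $u:V\to\R$ and $t\ge\kappa$,
\[
\mu_n\Big\{|u-\Pi u|>C\,\omega(t)\,t^{-a}\,\En_q(u)^{1/q}\Big\}\le C\varphi(t).
\]
\end{proposition}

\begin{proof}
Write $E=\En_q(u)^{1/q}$ and let $C_1\ge1$ be a large constant. By \eqref{eq:light} we may discard the points $x\in V_j$ with $M_j(x)\le C_1t$. Let $x\in V_j$ be one of the remaining points.

Let $D(x)$ be the largest dyadic cube that contains $x$ and has mass at most $2^dHt$. The largest dyadic cube that contains $x$ and lies in $Q_x$ has volume comparable to that of $Q_x$, so its mass is at least $cC_1t$. For large $C_1$ it follows that $D(x)$ exists and that its parent lies in $Q_x$. Hence $\mu(D(x))\ge t$, and $D(x)$ is flat. Any two of the cubes $D(x)$ are equal or disjoint. Summing the first inequality of Lemma~\ref{lem:cube} below over these cubes gives
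\[
\sum_D\int_D|u-u_D|^q\,d\mu_n\le Ct^{q/d}E^q .
\]
Since $q/d+qa=1$, Markov's inequality shows that
\begin{equation}\label{eq:s1}
|u(x)-u_{D(x)}|\le t^{-a}E
\end{equation}
outside a set of $\mu_n$-measure at most $Ct$.

As long as it lies in $Q_x$, the $i$-th dyadic ancestor of $D(x)$ is flat and has mass at least $2^{id}t/H$. Apply the second inequality of Lemma~\ref{lem:cube} to consecutive ancestors, and then to the last ancestor and $Q_x$. Since $a>0$,
\begin{equation}\label{eq:s2}
|u_{D(x)}-u_{Q_x}|\le CE\sum_{i\ge0}(2^{id}t)^{-a}\le Ct^{-a}E .
\end{equation}

It remains to pass from $Q_x$ to $Q_{o_j}$. From $M_j(x)>t$ we get $(1+U_j(x))^\beta\le\omega(t)$. Along the path of Lemma~\ref{lem:path} we therefore have
\[
\ell(y(\tau))\ge\frac{cR(y(\tau))}{\omega(t)},\qquad M(y(\tau))\ge cM_j(x)e^{c\tau}.
\]
For large $C_1$, the cubes $Q_{y(\tau)}$ thus have mass at least $te^{c\tau}$ and are flat. Mark points $y_0=x,y_1,\dots$ on the path at steps of $R$-length $c'/\omega(t)$, ending with $o_j$ after a possibly shorter step. As $R$ is Lipschitz, $|y_{i+1}-y_i|\le2c'R(y_i)/\omega(t)$ for small $c'$, and we can arrange that $y_{i+1}\in Q_{y_i}$. By \eqref{eq:harnack}, the box $Q_{y_i}\cap Q_{y_{i+1}}$ then fills a fixed fraction of both cubes. Lemma~\ref{lem:cube} gives
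\begin{equation}\label{eq:s3}
|u_{Q_x}-u^{(j)}|\le CE\sum_{i\ge0}\big(te^{ci/\omega(t)}\big)^{-a}\le C\omega(t)t^{-a}E .
\end{equation}
Adding \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} proves the proposition.
\end{proof}

\begin{lemma}[Flat cubes]\label{lem:cube}
Let $Q$ be flat and $q\in\{1,3/2,2\}$. Then
\[
\int_Q|u-u_Q|^q\,d\mu_n\le C\mu(Q)^{q/d}\,\En_q(u;Q).
\]
If a box $Q'\subseteq Q$ fills at least a fixed fraction of $Q$, then
$|u_{Q'}-u_Q|\le C\mu(Q)^{-a}\En_q(u;Q)^{1/q}$.
\end{lemma}

\begin{proof}
A function $g$ on the grid $\{1,\dots,J\}^d$ with mean $\bar g$ satisfies
\begin{equation}\label{eq:grid}
\sum_z|g(z)-\bar g|^q\le CJ^q\sum_{z\sim z'}|g(z)-g(z')|^q .
\end{equation}
To see this, join each pair of sites by changing one coordinate after another. The paths have at most $dJ$ edges, each edge is used by at most $2J^{d+1}$ of the $J^{2d}$ pairs, and Jensen's inequality gives \eqref{eq:grid}.

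Suppose that a cube $Q$ is divided into $J^d$ equal cells, each containing between $\nu$ and $A\nu$ sample points. Apply \eqref{eq:grid} to the cell averages of $u$, and use Jensen's inequality within and between cells. This yields
\begin{equation}\label{eq:cells}
\sum_{x\in V\cap Q}|u(x)-u_Q|^q\le\frac{CAJ^q}{\nu}\sum_{x\approx y}|u(x)-u(y)|^q ,
\end{equation}
where $x\approx y$ means that the two points lie in equal or adjacent cells.

For a flat cube of side $h$, take $J=\lceil C'(\mu(Q)/\kappa)^{1/d}\rceil$. If $C'$ is large, every ball of radius $2\sqrt d\,h/J$ centered in $Q$ has mass at most $\kappa/4$. By \eqref{eq:vc} it contains at most $k$ sample points. So $x\approx y$ and $x\ne y$ imply $y\in N(x)$. Each cell has mass $\asymp\kappa$ and contains $\asymp k$ points. Now \eqref{eq:cells} is the first claim. The second follows from Jensen's inequality and $\mu_n(Q')\ge c\mu(Q)$.
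\end{proof}

Proposition~\ref{pro:sob} says nothing about the last $Cn\varphi(\kappa)$ points. The next lemma prevents them from forming a cluster of their own.

\begin{lemma}[Small sets]\label{lem:small}
For every $T\subseteq V$ with $|T|\le cn$, there are at least $ck\min\{|T|,k\}$ pairs $(x,y)$ with $x\in T$ and $y\in N(x)\setminus T$.
\end{lemma}

\begin{proof}
This is clear if $|T|\le k/2$. Suppose that $|T|>k/2$ and that there are fewer than $\eta^2k^2$ such pairs, where $\eta\le1/4$ is a constant chosen below. We show that $|T|\ge c'n$.

Call $y\in T$ \emph{good} if $|N(y)\setminus T|\le\eta k$. Fewer than $\eta k$ points of $T$ fail to be good. So good points exist, and all but $2\eta k$ of the neighbors of a good point are good. Let $x$ maximize $\bar p$ among the good points, and put $b=\bar p(x)$. For every good $y$, the set $B(y,\rho(y))\cap\{\bar p\le b\}$ contains at least $k/2$ sample points and has mass at most $Cb\rho(y)^d$. By \eqref{eq:vc},
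\[
\rho(y)\ge\rho_0:=c_1(\kappa/b)^{1/d}\qquad\text{for all good }y .
\]

Choose $j$ with $\bar p_j(x)=b$, and work in the coordinates given by $F_j$. Put $r_*=\max\{|F_j(x)|,1\}$ and $h=\rho_0/(4Ls_j)$. In these coordinates, all sample points within distance $4h$ of a good point $y$ belong to $N(y)\cup\{y\}$. A \emph{test ball} is a ball of radius $h$ contained in $B(0,r_*)$. We have $p\ge cb$ on $F_j^{-1}(B(0,r_*))$, and the preimage of a test ball contains a Euclidean ball of radius $\rho_0/(4L^2)$. So each test ball holds at least $c_2k$ sample points. Neither $c_1$ nor $c_2$ depends on $\eta$, and we set $\eta=\min\{c_2,1\}/4$.

If a test ball holds a good point, then every test ball meeting it holds at least $c_2k-2\eta k\ge c_2k/2$ good points. If $h\le r_*$, then $x$ lies in a test ball, and any two test balls are linked by a chain of intersecting ones. In this case every test ball holds at least $c_2k/2$ good points.

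Suppose that $h>1/2$. Then some good $y$ has $|F_j(y)|\le h$: use the test ball $B(0,h)$ if $h\le r_*$, and take $y=x$ otherwise. All sample points with $|F_j|\le1$ then lie in $N(y)\cup\{y\}$. There are at least $cn$ such points, which is impossible for small $\kappa$.

Hence $h\le1/2$. Now $B(0,1)$ contains at least $ch^{-d}$ disjoint test balls. In particular it holds a good point, so $b\ge cs_j^{-d}$ by the choice of $x$. This gives $h^d\le C\kappa$, and therefore $|T|\ge ckh^{-d}\ge c'n$.
\end{proof}

\begin{corollary}[Poincar\'e inequality]\label{cor:poin}
For $d\ge2$, $q\in\{1,2\}$ and all $u:V\to\R$,
\[
\|u-\Pi u\|_q^q\le C\En_q(u)+C\varphi(\kappa)\|\Pi u\|_\infty^q .
\]
\end{corollary}

\begin{proof}
Use Proposition~\ref{pro:sob} with exponent $q$ if $q<d$, and with exponent $3/2$ if $q=d=2$. In both cases we obtain an $a\in(0,1/q)$ such that $g=|u-\Pi u|$ and $S(t)=C\omega(t)t^{-a}\En_q(u)^{1/q}$ satisfy $\mu_n\{g>S(t)\}\le C\varphi(t)$ for $t\ge\kappa$. Summing over $t=2^i\kappa\le1$ with $i\ge0$, we get
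\[
\|\min\{g,S(\kappa)\}\|_q^q\le S(1)^q+C\sum_tS(t)^q\varphi(2t)\le C\En_q(u).
\]
The set $T=\{g>S(\kappa)\}$ has at most $Ak$ points, where $A=C\omega(\kappa)^{d+1}$. The function $f=(|u|-\|\Pi u\|_\infty-S(\kappa))_+$ vanishes outside $T$ and has $\En_q(f)\le\En_q(u)$. Applying Lemma~\ref{lem:small} to the superlevel sets of $f^q$ and integrating gives
\[
\sum_x\sum_{y\in N(x)}|f(x)^q-f(y)^q|\ge\frac{ck}{A}\sum_xf(x)^q .
\]
Hence $\|f\|_q^q\le CA^q\kappa^{q/d}\En_q(f)\le C\En_q(u)$. For $q=2$ this step uses the Cauchy--Schwarz inequality and the degree bound. Finally,
$g\le\min\{g,S(\kappa)\}+f+2\|\Pi u\|_\infty\mathbf 1_T$.
\end{proof}

\subsubsection{The cost of separating the components}

\begin{proposition}\label{pro:test}
Let $\eps\le c$ and $q<d$. There are functions $u_1,\dots,u_K$ with values in $[0,1]$ such that $u_iu_j=0$ for $i\ne j$, $u_j=1$ on $Q_{o_j}$, and
\[
\En_q(u_j)\le C\theta^{1-q/d}\omega(\theta)^{d+1}.
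\]
\end{proposition}

\begin{proof}
Let $u_j=\min\{U+1,\min_{i\ne j}U_i\}-U$. This function is positive only where $U_j$ is strictly smaller than all other $U_i$. On $B_x$ it does not change if all $U_i$ are truncated at $U(x)+5$. So it is $2/\ell(x)$-Lipschitz there, by Lemma~\ref{lem:local}.

Suppose that the second smallest of the numbers $U_i(x)$ exceeds $U(x)+3$. Then the same index attains the minimum throughout $B_x$, with a gap of at least one, and all $u_j$ are constant on $B_x$. Otherwise the overlap bound of Lemma~\ref{lem:local} gives $M(x)\le C\eps$. Since $U_j(o_j)\le C$, the overlap bound also shows that $U_i(o_j)>U_j(o_j)+3$ for all $i\ne j$ when $\eps$ is small. Thus $u_j=1$ on $Q_{o_j}$.

Let $C_2$ be large. If $x\in V$ and $M(x)\ge C_2\kappa$, then the ball around $x$ of radius $\ell(x)(C_2\kappa/M(x))^{1/d}$ has mass at least $6\kappa$, by \eqref{eq:harnack}. By \eqref{eq:vc} it contains more than $k$ sample points, so
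\begin{equation}\label{eq:radius}
\rho(x)\le\ell(x)\big(C_2\kappa/M(x)\big)^{1/d}.
\end{equation}
Consequently, for all $x\in V$ and $y\in N(x)$,
\[
\kappa^{-q/d}|u_j(x)-u_j(y)|^q\le C\max\{M(x),\kappa\}^{-q/d}\,\mathbf 1\{M(x)\le C\theta\}.
\]
Decompose according to the dyadic size of $M(x)$ and use \eqref{eq:light}. Since $q<d$ and $\omega(2^{-i}\theta)\le(1+i)\omega(\theta)$,
\[
\En_q(u_j)\le C\sum_{i\ge0}(2^{-i}\theta)^{1-q/d}\omega(2^{-i}\theta)^{d+1}\le C\theta^{1-q/d}\omega(\theta)^{d+1}.\qedhere
\]
\end{proof}

\begin{corollary}[Upper bounds on the optimal values]\label{cor:upper}
If $\eps\le c$, then $\ncut^*\le C\kappa^{1/d}\theta^{1-1/d}\omega(\theta)^{d+1}$. If also $d\ge3$, then $\lambda_K\le C\kappa^{2/d}\theta^{1-2/d}\omega(\theta)^{d+1}$.
\end{corollary}

\begin{proof}
For $\tau\in(0,1)$ put $A_j=\{u_j>\tau\}$ for $j<K$, and let $A_K$ be the remainder. Each $A_j$ contains $V\cap Q_{o_j}$, so $\mu_n(A_j)\ge c$. We have $\int_0^1\En_1(\mathbf 1_{A_j})\,d\tau=\En_1(u_j)$ for $j<K$, and $\En_1(\mathbf 1_{A_K})\le\sum_{j<K}\En_1(\mathbf 1_{A_j})$. A suitable $\tau$ and \eqref{eq:dict} give the first bound.

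For $u=\sum_j b_ju_j$ we have $\|u\|_2^2\ge c|b|^2$ and $\En_2(u)\le K|b|^2\max_j\En_2(u_j)$. The min-max principle gives the second bound.
\end{proof}

\subsubsection{The main theorems for the kNN graph}

The $K$-means step is handled by a standard argument \citep[compare][]{LR}. Write $\Phi^{(j)}=(v_1^{(j)},\dots,v_K^{(j)})$.

\begin{lemma}[Rounding]\label{lem:round}
Let $d\ge2$ and $\xi=\kappa^{-2/d}\lambda_K$. Then
\[
\zeta:=\int|\Phi-\Pi\Phi|^2\,d\mu_n\le C(\xi+\varphi(\kappa)).
\]
There is a constant $\Delta>0$ such that, if $\xi\le c$, the output of spectral clustering can be numbered so that $|\Phi(x)-\Phi^{(j)}|\le\Delta$ implies $x\in A_j$.
\end{lemma}

\begin{proof}
For a unit vector $b\in\R^K$, the function $u=\langle b,\Phi\rangle$ has $\|u\|_2\asymp1$ and $\En_2(u)\le C\xi$. Corollary~\ref{cor:poin} and \eqref{eq:Pi} give $\|u-\Pi u\|_2^2\le C(\xi+\varphi(\kappa))$. This proves the first claim.

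For small $\xi$ it also gives $\|\Pi u\|_2\ge c$. So the square matrix with rows $\Phi^{(j)}$ has all singular values at least $c$, and so does its transpose. Its rows are therefore at mutual distance at least $4\Delta$ for a constant $\Delta$.

The computed centers have average squared distance at most $L\zeta$ from the embedded points. If none of them were within $\Delta/2$ of $\Phi^{(j)}$, the triangle inequality would give $\frac\Delta2\mu_n(V_j)^{1/2}\le\sqrt\zeta+\sqrt{L\zeta}$. This is false for small $\zeta$. So each $\Phi^{(j)}$ has its own center within $\Delta/2$. A point within $\Delta$ of $\Phi^{(j)}$ is within $3\Delta/2$ of that center and at least $5\Delta/2$ from the others.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ncut} and~\ref{thm:spec}]
We treat two cases together. In the first, $q=1$, $\A$ is any partition and $\xi=\kappa^{-1/d}\ncut(\A)$. In the second, $q=2<d$, $\A$ is an output of spectral clustering and $\xi=\kappa^{-2/d}\lambda_K$. We claim that for all $t\ge\kappa$,
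\begin{equation}\label{eq:cert}
\xi^{1/q}\le c\,t^a/\omega(t)\qquad\Longrightarrow\qquad\err(\A)\le C\varphi(t).
\end{equation}
We may assume that $\varphi(t)$ is smaller than any given constant. Then $t\le1$, and the hypothesis makes $\xi$ small.

Let $q=1$ and $m_l=\mu_n(A_l)>0$. By \eqref{eq:dict}, $\En_1(\mathbf 1_{A_l})\le C\xi m_l$. If $m_l$ were below a suitable constant $c_3$, then \eqref{eq:Pi} would give $\|\Pi\mathbf 1_{A_l}\|_\infty\le Cm_l\le1/2$. Corollary~\ref{cor:poin} would then yield $m_l/2\le C(\xi+\varphi(\kappa))m_l$, a contradiction. So $m_l\ge c_3$ for all $l$. By Proposition~\ref{pro:sob} there is a set $T$ with $\mu_n(T)\le C\varphi(t)<c_3$ outside which $|\mathbf 1_{A_l}-\Pi\mathbf 1_{A_l}|<1/2$ for all $l$. Hence each set $V_j\setminus T$ lies in a single part of $\A$. Each of the $K$ parts meets one of these $K$ sets, so the correspondence is a bijection. Thus $\err(\A)\le\mu_n(T)$.

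For $q=2$, apply Proposition~\ref{pro:sob} to $v_1,\dots,v_K$. It shows that $|\Phi-\Pi\Phi|\le\Delta$ outside a set of measure $C\varphi(t)$. Lemma~\ref{lem:round} completes the proof of \eqref{eq:cert}.

Both theorems are trivial if $\eps>c$. Otherwise, for the partitions in the theorems, Corollary~\ref{cor:upper} gives $\xi^{1/q}\le C\theta^a\omega(\theta)^{(d+1)/q}$. Take $t=C_3\theta\omega(\theta)^{d+15}$, so that $\omega(t)\le\omega(\theta)$. The inequality $a(d+15)\ge(d+1)/q+1$ is equivalent to $14/q\ge2+15/d$, which holds in both cases. So the hypothesis of \eqref{eq:cert} is satisfied for large $C_3$, and $\err(\A)\le C\theta\omega(\theta)^{2d+16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:val}]
The kernel of $\Pi$ has codimension at most $K$, and on it $\|u\|_2^2\le C\En_2(u)$ by Corollary~\ref{cor:poin}. With \eqref{eq:dict} this gives the bound on $\lambda_{K+1}$. The upper bounds on the ratios follow from Corollary~\ref{cor:upper}, because $\eps\le\theta\le2\eps$.

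For the lower bounds, choose from the unlabeled sample a minimizer of $\ncut$ and an output of spectral clustering. Since $n\eps\ge k\ge C\log n$, inequality \eqref{eq:bayes} shows that both have error greater than $\eps/2$ with probability at least $1-n^{-3}$. Put $t=c_4\eps\,\omega(\eps)^{-d-1}$. Then $\omega(t)\le(d+2+\log(1/c_4))\,\omega(\eps)$. For small $c_4$, the bound $C\varphi(t)$ in \eqref{eq:cert} is therefore less than $\eps/2$. The assumption $\eps\ge C\varphi(\kappa)$ ensures $t\ge\kappa$. So the hypothesis of \eqref{eq:cert} must fail, and
\[
\xi\ge c\,t^{qa}\omega(t)^{-q}\ge c\,\eps^{1-q/d}\,\omega(\eps)^{-(d+1)(1-q/d)-q}\ge c\,\eps^{1-q/d}\,\omega(\eps)^{-d-1}.\qedhere
\]
\end{proof}

\subsection{Proofs for the examples}\label{sec:exproofs}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
Take the components $N(be_1,I)$, $N(-be_1,I)$ and $N(Te_2,s^2I)$. We choose first $b$, then $s$, and then $T$. If $b$ is large, then for every $s$ we have $\eps\le\eta$ once $T$ is large. In this proof, constants may depend on $b$ and $\alpha$, but not on $s$ or $T$. Fix a cube $Q$ that carries at least half the mass of each of the first two components. Then $p\ge c$ on $Q$. Let $S_t=\{x:\langle x,e_2\rangle=t\}$, and let $\mathcal B$ be the partition into three parts cut out by $S_{T/2}$ and $S_T$.

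(i) Let $s\ge1$, so that $p\le1$, and write $h=h_n$. For $x\ne y$ the weights satisfy
\[
e^{-1/2}\mathbf 1\{|x-y|\le h\}\le W_{xy}\le e^{1/2}e^{-|x-y|^2/(2h^2)} .
\]
Divide any fixed cube into cells with side between $h/(4\sqrt d)$ and $h/(2\sqrt d)$. By Chernoff's bound, with probability tending to one, all cell counts are within a factor two of their means.

With probability tending to one, every partition with error at most $1/12$ has two parts that each contain at least $n/13$ points of $Q$. Apply \eqref{eq:cells} with $q=1$ to the indicator of one of them. Its cut is then at least $cn^2h^{d+1}$. The mean of $\vol(V)$ is at most $Cn^2h^d$. By Markov's inequality, with probability at least $1-\eta/3-o(1)$, all such partitions have $\ncut\ge c\eta h$.

Now consider $\mathcal B$. Its first part contains a unit cube on which $p\ge c$. Each of the other two contains a cube of side $s$ on which $p\ge cs^{-d}$. By the cell counts, all three volumes are at least $cn^2h^ds^{-d}$. The function $G(t)=\int_{S_t}p^2$ is bounded and continuous. Using $2p(x)p(y)\le p(x)^2+p(y)^2$, we bound the expected weight of the edges crossing $S_t$ by
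\[
Cn^2\int_{\R^d}e^{-|v|^2/(2h^2)}\int_{t-|v|}^{t+|v|}G(t')\,dt'\,dv\le Cn^2h^{d+1}\big(G(t)+o(1)\big).
\]
For large $T$ we have $G(T/2)+G(T)\le Cs^{-d-1}$. So $\ncut(\mathcal B)\le Ch/(\eta s)$ with probability at least $1-\eta/3-o(1)$. A large $s$ proves the claim.

(ii) Put $f=2-\alpha(d+1)>0$ and $g=2-\alpha d$. Take $s\ge1$ if $\alpha<1/d$, and $s\le1$ if $\alpha>1/d$. In both cases $\int p^g\le C(1+s^{d(1-g)})\le C$. A partition with error at most $1/12$ has two parts that each occupy Lebesgue measure at least $c$ in $Q$. By the relative isoperimetric inequality in $Q$, it has $\ncutlim_\alpha\ge c$. On the other hand,
\[
\limsup_{T\to\infty}\ncutlim_\alpha(\mathcal B)\le C\,\frac{s^{d-1-df}}{s^{d-dg}}=Cs^{\alpha d-1},
\]
and this is arbitrarily small for a suitable $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Enlarge $L$ if necessary so that spherical Gaussians are regular. Let $V_1$ belong to the narrow component. Constants do not depend on $s$, but $n$ is large depending on $s$. By the Borel--Cantelli lemma, \eqref{eq:vc} holds almost surely for all large $n$.

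We first bound $\xi=\lambda_2/\kappa$. With $\chi(x)=4\log|x|/\log s-2$, consider the test functions $\min\{1,\chi_+\}$ and $\min\{1,(-\chi)_+\}$. Their product is zero, and each equals one on a set of mass at least $c$. They vary only where $s^{3/4}\le|x|\le s^{1/4}$. For $|x|\le2$, \eqref{eq:radius} gives $\rho(x)^2\le C\kappa/p(x)$, which tends to zero uniformly. For $|x|>2$ we have $\rho(x)\le|x|-1$, because the ball of that radius around $x$ has mass at least $c$. By the min-max principle and the law of large numbers,
\begin{equation}\label{eq:xi}
\xi\le\frac C{\log^2(1/s)}\int_{s\le|x|\le1}\frac{d\mu_n(x)}{|x|^2p(x)}\le\frac C{\log(1/s)} .
\end{equation}
So Lemma~\ref{lem:round} applies for small $s$. Its numbering mislabels a fraction at most $\zeta/\Delta^2<1/2$ of the points, so it is the optimal matching. The function $u=\min\{1,|\Phi-\Phi^{(1)}|/\Delta\}$ equals one on $A_2$ and satisfies $\En_2(u)\le C\xi$ and $\int_{V_1}u\,d\mu_n\le C\sqrt\zeta$.

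Cover $[s,4]^2$ by cells of the square grid of mesh $h=s/J$. Here the integer $J$ is fixed and so large that all $2\times2$ blocks of these cells are flat for large $n$. Let $g(z)$ be the average of $u$ over the cell $z$. Since $a=0$ for $q=d=2$, Lemma~\ref{lem:cube} applied to the blocks gives
\[
\sum_{z\sim z'}|g(z)-g(z')|^2\le C\xi .
\]
Let $Q_i=[2^is,2^{i+2}s)^2$ for $0\le i\le I$, where $2^Is\le1$. Let $g_i$ be the unweighted mean of $g$ over the cells of $Q_i$. Consecutive squares overlap in at least a ninth of each, and no cell lies in three squares. By \eqref{eq:grid} and the Cauchy--Schwarz inequality, $|g_I-g_0|^2\le CI\xi$. In view of \eqref{eq:xi}, we can choose $I=\lfloor c\log(1/s)\rfloor$ so that $|g_I-g_0|\le1/2$.

Each cell of $Q_0$ has empirical mass at least $ch^2/s^2$. Hence $g_0\le C\int_{Q_0}u\,d\mu_n\le C(\sqrt\zeta+s^2)\le1/4$ for small $s$. Each cell of $Q_I$ has empirical mass at least $ch^2$. Therefore
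\[
\frac14\le1-g_I\le\frac{C\mu_n(A_1\cap Q_I)}{4^Is^2}\le\frac{C\big(\err(\A)+\mu_n(V_1\cap Q_I)\big)}{4^Is^2}.
\]
For large $n$, the Gaussian tail gives $\mu_n(V_1\cap Q_I)\le\exp(-4^I)$. Thus $\err(\A)\ge s^{2-c'}$ for small $s$ and a constant $c'\in(0,1)$. Since $\eps\le Cs^2\log(1/s)$, the theorem holds with $\gamma=c'/4$.
\end{proof}

\subsection{The geometry of the mixture}\label{sec:geo}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The bounds on $R$ hold if $c_0\le1/(2L)$. The function $U_j$ is locally Lipschitz. By \eqref{eq:psi}, almost everywhere
\[
|\nabla U_j|\le\frac{L^2(1+\Psi_j)^\beta}{R_j}+\frac{2dL}{R}\le\frac{C(1+U_j)^\beta}{R}.
\]
On $B(x,h)$ the truncated function thus has gradient at most $C(1+\Lambda)^\beta/R(x)$. This is at most $1/h$ for small $c_0$.

For the last claim take $\Lambda=\max\{U_i(x),U_j(x)\}$. On $B(x,h)$ both $U_i$ and $U_j$ are at most $\Lambda+1$. Hence
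\[
\eps\ge\int_{B(x,h)}\min\{w_ip_i,w_jp_j\}\ge ch^dR(x)^{-d}e^{-\Lambda}\ge c\min\{M_i(x),M_j(x)\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We first show that, for $\Lambda\ge0$,
\begin{equation}\label{eq:shell}
\int_{\{\Lambda\le U_j\le\Lambda+1\}}R^{-d}\,dx\le C(1+\Lambda)^\beta .
\end{equation}
Split the domain into at most $2K$ pieces, according to an index $i$ with $R=R_i$ and according to whether $R_i\ge R_j/(2L^2)$. For every $h>0$, the integral of $R_i^{-d}$ over $\{h\le R_i\le eh\}$ is at most $C$, since this set lies in $B(\bar x_i,Leh)$. So it suffices to show that $\log R_i$ varies by at most $C(1+\Lambda)^\beta$ on each piece.

On a piece with $R_i\ge R_j/(2L^2)$, the difference $U_j-\Psi_j$ is bounded. So $\Psi_j$ varies by at most $C$. By the lower bound in \eqref{eq:psi}, the same holds for $\log R_j$, and hence for $\log R_i$.

On a piece with $R_i<R_j/(2L^2)$, we have $|R_j(x)-R_j(\bar x_i)|\le L^2R_i(x)\le R_j(x)/2$. So $\log R_j$ varies by at most $\log3$. Since $\Psi_j\le\Lambda+1$, the upper bound in \eqref{eq:psi} shows that $\Psi_j$ varies by at most $C(1+\Lambda)^\beta$. The identity $d\log R_i=\Psi_j+d\log R_j-U_j$ completes the proof of \eqref{eq:shell}.

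The lemma is trivial for $t\ge1$. For $t<1$, define $\Lambda$ by $e^{-\Lambda}(1+\Lambda)^{-\beta d}=t$. Then $\Lambda\le\log(1/t)$ and $\{M_j\le t\}=\{U_j\ge\Lambda\}$. Since $p_j\asymp R^{-d}e^{-U_j}$, summing \eqref{eq:shell} over the levels $\Lambda,\Lambda+1,\dots$ gives
\[
\int_{\{U_j\ge\Lambda\}}p_j\le C(1+\Lambda)^\beta e^{-\Lambda}=Ct(1+\Lambda)^{\beta(d+1)}\le C\varphi(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Fix $j$, and write $z=F_j(x)$ and $z_i=F_j(\bar x_i)$. Then $R_i(x)\asymp s_i+s_j|z-z_i|$. Let $\vartheta>0$ be a small constant. Call a unit vector $e$ \emph{admissible at $z$} if it makes an angle of at least $\vartheta$ with each nonzero vector $z_i-z$. The other directions have total measure at most $CK\vartheta^{d-1}$, which is small because $d\ge2$. For admissible $e$ and $t\ge0$,
\[
|z+te-z_i|\ge\sin(\vartheta/2)\,(t+|z-z_i|).
\]
So the path $x_t=F_j^{-1}(z+te)$ and its $R$-length $\tau(t)$ satisfy
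\begin{equation}\label{eq:ray}
R(x_t)\ge c\,(R(x)+s_jt),\qquad \tau(t)\le C\log\big(1+s_jt/R(x)\big).
\end{equation}

A \emph{move} from $x$ follows such a path up to $t=(1+|z|)/4$. If $|z|\ge1$, we choose $e$ within angle $\pi/6$ of $-z$. Then $|z+te|\le|z|-t/2$ during the move. If $|z|<1$, we choose any admissible $e$, and then $|z+te|<2$. In both cases $\Psi_j(x_t)\le\Psi_j(x)+C$ and $R_j(x_t)\le3R_j(x)$. By \eqref{eq:ray},
\begin{equation}\label{eq:move}
U_j(x_t)\le U_j(x)+C-d\log\big(1+s_jt/R(x)\big)\le U_j(x)+C-c\tau(t).
\end{equation}
At the end of any move, \eqref{eq:ray} also gives $R\ge c_5R_j$.

Make one move from $x$. It ends at a point $x'$ after $R$-length $\tau'$. Then make further moves as long as $|F_j|\ge2$. Each further move starts with $R\ge c_5R_j$. So it has $R$-length at most $C$, and $U_j\le\Psi_j+C$ along it. During such a move $\Psi_j$ never exceeds its initial value. The move multiplies $1+|F_j|$ by at most $7/8$, and by \eqref{eq:psi} it lowers $\Psi_j$ by at least $L^{-1}\log(8/7)$. At total $R$-length $\tau\ge\tau'$ we therefore have
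\[
U_j\le\Psi_j(x')+C-c(\tau-\tau')\le U_j(x)+C-c\tau ,
\]
where we used $\Psi_j(x')\le U_j(x')$ and \eqref{eq:move}.

The path ends in the set $O_j=\{|F_j|<2,\ R\ge c_5s_j\}$. Fix any $o_j\in O_j$, and note that $U_j(o_j)\le C$. Given $x''\in O_j$, there is a point $z^*\in B(0,2)$ such that the directions from $F_j(x'')$ and from $F_j(o_j)$ to $z^*$ are both admissible, since the excluded points have volume at most $CK\vartheta^{d-1}$. By \eqref{eq:ray}, the preimages of the two segments form a path from $x''$ to $o_j$ with $R$-length at most $C$ on which $U_j\le C$. Since $U_j\ge0$, the length $\tau''$ travelled before this last piece satisfies $c\tau''\le U_j(x)+C$. So the required inequality also holds on the last piece, after enlarging $C$.
\end{proof}

\end{document}
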